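# Fast rate estimation of a unitary operation with a few species of bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotically optimal risk for estimating an $SU(d)$ operation, without an ancilla, when the $N$ particles sent through it are bosons of $k$ distinguishable species. For $k<d$ the risk does not go to zero. For $k=d$ it decreases at rate $N^{-2+2/d}$. For $k=d+1$ the rate is $1/N^2$, with a strictly worse constant than for distinguishable particles. For $k\ge d+2$ nothing is lost at leading order. We identify the constant in each case.

## I. Introduction

This paper answers the following question: "How many kinds of particles does it take to estimate a unitary operation as well as possible?"

We send $N$ particles with $d$ internal levels through a device that applies an unknown $U\in SU(d)$ to each of them, and we measure the output. The best procedures have a risk of order $1/N^2$. They need no ancilla, because each irreducible representation in $U^{\otimes N}$ can be entangled with its own multiplicity space. This is known as self-entanglement.

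These multiplicity spaces exist only because the particles can be told apart. Identical bosons in one spatial mode carry a single irreducible representation. Between the two extremes, we may have $k$ species, meaning $k$ distinguishable groups of identical bosons with fixed populations. For $d=2$, these are $k$ large spins.

The first results concern $SU(2)$. Holevo [1] showed that one spin, however large, cannot indicate a whole Cartesian frame. Then [2, 3] used one copy of each irreducible representation, which is what two equal spins provide, and [3] found the optimal risk $1/N$. The use of all the multiplicities of $N$ distinguishable spins brought the risk down to $\pi^2/N^2$ [4–6].

For $SU(d)$, the form of the optimal strategy with an ancilla is given in [7, 8]. Kahn [9] proved that the rate is $1/N^2$ for every $d$, and that self-entanglement is enough to reach it. The constant is of order $d^4$ [10, 11], and the optimal order for parallel strategies is now also known in diamond distance [12]. The constant is bounded above by a Dirichlet eigenvalue [13, 14]. Equality was proved for $d\le3$, and conjectured in general, in [15].

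In these results on $SU(d)$, the multiplicities are as large as needed. Arbitrary multiplicities were treated in [16], but for the likelihood, which does not give the rate of convergence. Closest to our question is [17], where the input is fixed to be $k$ spins, each in a singlet with an ancilla. The errors found there for $k=1,2,3,4$ are of order $1$, $1/N$, $(\log N)/N^2$ and $1/N^2$.

What should we expect for general $d$, with the best input and no ancilla? The Hilbert space of $k$ species has dimension of order $N^{k(d-1)}$, and there are $d^2-1$ parameters. Counting dimensions thus suggests the rate $N^{-2k/(d+1)}$ for $k\le d+1$.

We prove that this count gives the right threshold for the rate $1/N^2$, and the wrong rate everywhere below it. With fewer than $d$ species there is no convergence at all. With $d$ species the rate is $N^{-2+2/d}$, for example $N^{-4/3}$ for three species of qutrits. With $d+1$ species the rate is $1/N^2$, and it takes exactly one more to get the optimal constant. The same method gives the risk as a function of the amount of self-entanglement.

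The idea is to view the input as a wave function on the set of density matrices, whose kinetic energy is the risk. Such a Fourier picture is familiar for commuting generators [18, 19]. What we add is that a limited multiplicity confines the wave function to a limited fraction of each unitary orbit.

Section II turns the problem into a minimization under rank constraints. Section III derives the confinement, which is the source of the lower bounds. In Section IV we compute the multiplicities, and in Section V we construct the estimators. Section VI matches the bounds and ends with the full statement, Theorem VI.2.

## II. Setting of the problem

We have $k$ species of $n$ particles each, so that $N=kn$. The device acts as $U^{\otimes N}$ on
$$\mathcal H_k=(\mathrm{Sym}^n\,\mathbb C^d)^{\otimes k}.$$
Every input state and every POVM on $\mathcal H_k$ is allowed. The cost of the estimate $\hat U$ is $\Delta(U^{-1}\hat U)$, where
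$$\Delta(U)=1-|\mathrm{Tr}\,U|^2/d^2 .$$
The Bayes risk is the expected cost for Haar distributed $U$. The minimax risk is the least possible value of the largest expected cost over $U$. The integers $d\geq2$ and $k$ are fixed, and $C,c$ denote positive constants independent of $N$.

It is convenient to treat any representation of the form
$$\pi(U)=\bigoplus_\lambda U^\lambda\otimes\mathbf 1_{\mathbb C^{m_\lambda}}.$$
Here and below, $\lambda$ runs over the partitions of $N$ with at most $d$ rows, and $U^\lambda$ acts on the irreducible space $V_\lambda$, of dimension $D_\lambda$. We call *amplitude* a nonzero function
$$f(U)=\sum_\lambda \mathrm{Tr}(A_\lambda U^\lambda),\qquad \operatorname{rank}A_\lambda\le m_\lambda. \tag{2.1}$$
The next lemma is the usual reduction to covariant measurements [1, 8], with the ranks recorded.

**Lemma II.1.** *The optimal Bayes risk and the minimax risk are both equal to*
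$$R(m)=\min_f\frac{\int\Delta\,|f|^2\,dU}{\int|f|^2\,dU},$$
*where $f$ runs over the amplitudes.*

*Proof.* For the Bayes risk we may take a pure input $\Psi$. A POVM $M$ has a density $\Xi(\hat U)\ge0$ with respect to $\mathrm{Tr}\,M$. For fixed $\hat U$, the function
$$V\mapsto\langle\Psi|\pi(\hat UV)^*\,\Xi(\hat U)\,\pi(\hat UV)|\Psi\rangle$$
is a sum of terms $|\langle\eta|\pi(V)|\Psi\rangle|^2$. Each $\langle\eta|\pi(V)|\Psi\rangle$ has the form (2.1). Integrating over $V$ and then over $\hat U$ shows that the Bayes risk is at least $R(m)$.

Conversely, normalize an amplitude and write singular value decompositions $A_\lambda=\sqrt{D_\lambda}\sum_i c_{\lambda i}|\psi_{\lambda i}\rangle\langle\psi'_{\lambda i}|$. With orthonormal $\phi_{\lambda i}\in\mathbb C^{m_\lambda}$, put
$$\Psi=\sum_{\lambda,i}c_{\lambda i}\,\psi_{\lambda i}\otimes\phi_{\lambda i},\qquad \eta=\sum_{\lambda,i}\sqrt{D_\lambda}\,\psi'_{\lambda i}\otimes\phi_{\lambda i}.$$
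By Schur's lemma, $\pi(\hat U)|\eta\rangle\langle\eta|\pi(\hat U)^*\,d\hat U$ is a POVM on an invariant subspace containing $\Psi$. Its outcome has density $|f(\hat U^{-1}U)|^2$. The expected cost is therefore $\int\Delta|f|^2$ for every $U$. ∎

We write $R_k(N)$ for the optimal risk on $\mathcal H_k$. We write $R_\infty(N)$ for the case $m_\lambda=D_\lambda$, which is the optimum for distinguishable particles with an arbitrary ancilla.

We now fix the geometric notation. Put
$$q=d^2-1,\qquad r=\frac{d(d-1)}2,\qquad \kappa=(2\pi)^r\,1!\,2!\cdots(d-1)!.$$
Let $E\cong\mathbb R^q$ be the space of traceless Hermitian matrices, with $X\cdot Y=\mathrm{Tr}\,XY$. We identify a Hermitian matrix of known trace with its traceless part, and a vector with a diagonal matrix. Thus the partitions $\lambda$ are points of $E$. The density matrices form a convex body $\mathcal S\subset E$, with the maximally mixed state at the origin.

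Let $\mathcal C\subset E$ be the cone of diagonal matrices with decreasing entries, and let $\Sigma=\mathcal C\cap\mathcal S$. For $x\in\Sigma$, the coordinates $x_i$ are those of the probability vector, while $sx$ denotes dilation in $E$. For $x\in\mathcal C$, let $O_x$ be the unitary orbit of $x$. It carries an invariant probability $\sigma_x$ and a Euclidean area measure $da$. Set
$$D(x)=\prod_{i<j}\frac{x_i-x_j}{j-i},\qquad \delta=(d-1,\dots,1,0),$$
so that $D_\lambda=D(\lambda+\delta)$.

Weyl's integration formula on $E$ reads
$$\int_E F=\int_{\mathcal C}dx\int_{O_x}F\,da,\qquad da=\kappa D(x)^2\,d\sigma_x. \tag{2.2}$$
For functions invariant under the center, his formula on the group gives, near the identity and with $U=e^{iX}$,
$$dU=c_0\,\mathcal J(X)\,dX,\qquad c_0=\frac{\sqrt d\,\kappa}{(2\pi)^q}, \tag{2.3}$$
where $\mathcal J$ is smooth and $0\le\mathcal J\le\mathcal J(0)=1$. The constant in (2.2) is found by integrating a Gaussian. The one in (2.3) then follows from the volume $(2\pi)^{d-1}/\sqrt d$ of the diagonal torus modulo the center. Finally, $\Delta(e^{iX})=|X|^2/d+O(|X|^4)$, and $\Delta$ vanishes only on the center.

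Our link between $V_\lambda$ and $O_\lambda$ is given by coherent vectors, as in [20]. For $\xi=g\lambda g^*$, let $|\xi\rangle=g^\lambda v_\lambda$, where $v_\lambda$ is a unit highest weight vector. It is defined up to a phase, and
$$D_\lambda\int|\xi\rangle\langle\xi|\,d\sigma_\lambda(\xi)=\mathbf 1. \tag{2.4}$$
Let $J_Z$ be the action of a complex traceless matrix $Z$ in a representation, so that $e^{iX}$ acts as $e^{iJ_X}$. Then, with $|Z|$ the Hilbert–Schmidt norm,
$$\big\|e^{J_Z-\xi\cdot Z}|\xi\rangle\big\|\le e^{CN|Z|^2}. \tag{2.5}$$
Indeed, $|\xi\rangle$ is a tensor product of at most $N$ unit vectors $w=ge_1\wedge\dots\wedge ge_j$, one for each column of $\lambda$. The numbers $\langle w|J_Z|w\rangle$ add up to $\xi\cdot Z$. For $B=J_Z-\langle w|J_Z|w\rangle$, the first-order terms of $\|e^Bw\|^2$ vanish, so that $\|e^Bw\|^2\le e^{2\|B\|}-2\|B\|\le e^{4\|B\|^2}$.

## III. Why small multiplicities cost precision

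We show that a good amplitude yields a slowly varying function on $E$ that essentially occupies an area of at most $\kappa D_\lambda m_\lambda$ on each orbit close to $O_\lambda$.

Fix a bounded fundamental domain $Q$ of the lattice $\{z\in\mathbb Z^d:\sum z_i=0\}$, translated so as to lie in $\mathcal C$. Its volume is $\sqrt d$. The cells $Q_\lambda=\lambda+\delta+Q$ are disjoint, and $D(x)\ge D_\lambda$ on $Q_\lambda$.

**Lemma III.1.** *Consider a sequence of multiplicities along which $NR(m)\to0$. For each $N$ there are a nonnegative Lipschitz function $u\in H^1(E)$ and a measurable $\theta:E\to[0,1]$ such that*
$$\|u\|_2\le1,\qquad \|\nabla u\|_2^2\le(1+o(1))\,d\,R(m),\qquad \int\theta u^2=1-o(1). \tag{3.1}$$
*The function $\theta$ vanishes on the orbits that meet no cell, and*
$$\int_{O_x}\theta\,da\le\kappa D_\lambda\min(m_\lambda,D_\lambda)\qquad\text{for }x\in Q_\lambda. \tag{3.2}$$

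*Proof.* Let $f$ be an optimal amplitude of norm one, and choose $t$ with $R(m)\ll t^2\ll1/N$. Let $f_0$ equal $f$ on the central translates of $\{e^{iX}:|X|\le t\}$, and zero elsewhere. Off this set $\Delta\ge ct^2$, so $\|f-f_0\|_2\to0$. Put
$$\varphi(X)=\sqrt{c_0}\,\mathcal J(X)f(e^{iX})\,1_{|X|\le t},\qquad u_I(\xi)=(2\pi)^{-q/2}\int X^I\varphi(X)e^{-i\xi\cdot X}dX,$$
where $I$ is a multi-index in orthonormal coordinates. We take $u=|u_0|$. Plancherel's theorem and (2.3) give the first two claims of (3.1), as well as $\|u_I\|_2\le t^{|I|}$.

Write $\hat f(\lambda)=\int f(U)(U^\lambda)^*dU=A_\lambda/D_\lambda$, and let $P_\lambda$ project onto its range. Parseval's identity for $f$, Bessel's inequality for $f-f_0$, and (2.4) give
$$\sum_\lambda D_\lambda^2\int\big\|P_\lambda\hat f_0(\lambda)|\xi\rangle\big\|^2d\sigma_\lambda(\xi)=1-o(1). \tag{3.3}$$

Next we expand
$$e^{-iJ_X}|\xi\rangle=e^{-i\xi\cdot X}\sum_I X^Iw_I(\xi),\qquad w_0(\xi)=|\xi\rangle .$$
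By (2.5) and Cauchy's estimates on the polydisc of radius $N^{-1/2}$, we have $\|w_I(\xi)\|\le CN^{|I|/2}$, uniformly in $I$, $\lambda$ and $\xi$. Since $f_0(U)(U^\lambda)^*$ is invariant under the center, (2.3) yields
$$\hat f_0(\lambda)|\xi\rangle=(\sqrt d\,\kappa)^{1/2}\sum_Iu_I(\xi)\,w_I(\xi). \tag{3.4}$$

We therefore need norms for the measure $\nu=\sqrt d\,\kappa\sum_\lambda D_\lambda^2\,\sigma_\lambda$. For $\zeta=gxg^*$ with $x\in Q_\lambda$, set
$$T\zeta=g\lambda g^*,\qquad b(\zeta)=D_\lambda^2/D(x)^2\le1 .$$
The map $T$ is well defined because $x$ has distinct entries. Elsewhere set $b=0$ and $T\zeta=\zeta$. Then $|T\zeta-\zeta|\le C$, and (2.2) gives $\int F\,d\nu=\int(F\circ T)\,b$.

If $v\in L^2(E)$ has its Fourier transform supported in $|X|\le t$, its Taylor series gives
$$\|v\circ T-v\|_2\le\sum_{I\ne0}\frac{C^{|I|}}{I!}\|\partial^Iv\|_2\le C't\,\|v\|_2. \tag{3.5}$$
Hence $\|u_I\|_{L^2(\nu)}\le2t^{|I|}$ for large $N$. The terms $I\neq0$ of (3.4) thus have total norm at most $C\sum_{I\ne0}(t\sqrt N)^{|I|}=o(1)$ in $L^2(\nu)$. So (3.3) becomes
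$$\int\theta_0\,u^2\,d\nu=1-o(1),\qquad \theta_0(\xi)=\langle\xi|P_\lambda|\xi\rangle\quad(\xi\in O_\lambda).$$
Take $\theta=b\,(\theta_0\circ T)$. Applying (3.5) to $u_0$ gives the last claim of (3.1). By (2.2) and (2.4), $\int_{O_x}\theta\,da=\kappa D_\lambda\operatorname{rank}P_\lambda$ for $x\in Q_\lambda$, which proves (3.2). ∎

## IV. Formulas for the multiplicities

By Pieri's rule, the multiplicity $m_\lambda$ in $\mathcal H_k$ is the Kostka number $K_{\lambda,(n^k)}$ [21]. It counts the chains of interlacing partitions $\lambda^{(1)},\dots,\lambda^{(k)}=\lambda$ in which $\lambda^{(j)}$ has $jn$ boxes and at most $j$ rows. It is positive exactly when $\lambda$ has at most $k$ rows.

*Remark.* Kostka numbers can only decrease when the content goes up in dominance order. Unequal populations with the same total therefore cannot improve on $R_k(N)$.

For $k\ge d$, drop the last of the $\min(j,d)$ entries of each $\lambda^{(j)}$ with $j<k$, since it is determined by the others. The number of remaining coordinates is
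$$\ell=\sum_{j=1}^{k-1}(\min(j,d)-1)=r+(k-d-1)(d-1). \tag{4.1}$$
This should be compared with the degree $r$ of $D_\lambda$. The chains are the integer points of $N\Gamma_{\lambda/N}$, where $\Gamma_x\subset[0,1]^\ell$ is the slice over $x\in\Sigma$ of a fixed polytope. Let $\mu_k(x)$ be the volume of $\Gamma_x$.

**Lemma IV.1.** *If $k\ge d$ and $\ell\ge1$, then uniformly in $\lambda$,*
$$m_\lambda=N^\ell\big(\mu_k(\lambda/N)+O(1/N)\big).$$
*The function $\mu_k^{1/\ell}$ is continuous and concave on $\Sigma$, and positive in its interior.*

*Proof.* The estimate holds uniformly for all convex subsets of $[0,1]^\ell$. All slices are nonempty, because $m_\lambda\ge1$ and the polytope is closed. Slices of a polytope vary continuously, and concavity is the Brunn–Minkowski inequality. Finally, $\sum m_\lambda D_\lambda=\dim\mathcal H_k$ is of order $N^{k(d-1)}=N^{\ell+r+d-1}$. So $\mu_k$ is not identically zero, and concavity makes it positive in the interior. ∎

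In the borderline case $k=d+1$ we need more. Define $\alpha=\mu_{d+1}/D$ in the interior of $\Sigma$, and $\alpha=0$ on the rest of $\mathcal C$. By Lemma IV.1, $\alpha$ is locally Lipschitz in the interior of $\Sigma$.

**Lemma IV.2.** *Let $k=d+1$. If $\lambda_d\ge n$, then $m_\lambda=D_\lambda$. For $x$ in the interior of $\Sigma$, we have $\alpha(x)=1$ when $x_d\ge1/(d+1)$. When $x_d<1/(d+1)$, we have $\alpha(x)<1$, and $\alpha(sx)>\alpha(x)$ for $0<s<1$.*

*Proof.* The representation $V_\lambda\otimes(\mathrm{Sym}^n\mathbb C^d)^*$ of $U(d)$ is the sum of the $V_{\lambda'}$ over the integer vectors satisfying
$$\lambda_1\ge\lambda'_1\ge\dots\ge\lambda_d\ge\lambda'_d,\qquad |\lambda'|=dn .$$
Now $m_\lambda$ is the sum of $K_{\lambda',(n^d)}$ over those $\lambda'$ with $\lambda'_d\ge0$, and $K_{\lambda',(n^d)}$ is the multiplicity of the weight $(n,\dots,n)$ in $V_{\lambda'}$. So $m_\lambda$ is at most the multiplicity of this weight in the tensor product. That multiplicity is the number of weights of $V_\lambda$, counted with repetition, whose coordinates are all at least $n$.

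If $\lambda_d\ge n$, the condition $\lambda'_d\ge0$ is automatic and all weights qualify. Hence $m_\lambda=D_\lambda$, and $\alpha=1$ in the corresponding region.

In general, the weights of $V_\lambda$ are indexed by Gelfand–Tsetlin patterns, and the first coordinate of a weight is the bottom entry of its pattern. The real patterns with top row $x$ form a polytope of volume $D(x)$, on which this entry ranges over $[x_d,x_1]$. If $x_d<1/(d+1)$, requiring it to be at least $1/(d+1)$ removes a positive volume. Thus $\alpha(x)<1$.

Lastly, $s\mapsto s\,\alpha(sx)^{1/r}=(\mu_{d+1}(sx)/D(x))^{1/r}$ is concave, and equals $s$ near zero. So $\alpha(sx)\ge\alpha(x)$. Equality for some $s<1$ would make this function linear and force $\alpha(x)=1$. ∎

## V. Choice of the amplitude and proof of its efficiency

We now go in the opposite direction, from a function on $E$ to an amplitude. The building block is $(\mathrm{Tr}\,\rho U)^N$. It is a polynomial of the right degree, and near the identity it behaves like the plane wave $e^{iN\rho\cdot X}$.

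**Lemma V.1.** *Fix $\rho_0\in\mathcal S$, a bounded open set $\Omega\subset E$, and $\beta,\epsilon>0$. Let $N^{1/2+\beta}\le h\le N$, and suppose that $\Omega_N=\rho_0+(h/N)\,\Omega$ lies in $\mathcal S$. Suppose that, for large $N$, each $\lambda$ satisfies*
$$m_\lambda\ge D_\lambda\min\big(1,\ (1+\epsilon)\,\sigma_{\lambda/N}(\Omega_N)\big). \tag{5.1}$$
*Then $\limsup\, d\,h^2R(m)\le\Lambda(\Omega)$, where $\Lambda(\Omega)$ is the first Dirichlet eigenvalue of the Laplacian on $\Omega$.*

*Proof.* Take $u\in C_c^\infty(\Omega)$ with $\|u\|_2=1$, and let $\rho_\zeta$ be the density matrix $\rho_0+(h/N)\zeta$. Define
$$F_{M,v}(U)=\int v(\zeta)\,(\mathrm{Tr}\,\rho_\zeta U)^M\,d\zeta,\qquad f=F_{N,u}.$$
We first compute the risk of $f$, and then correct its ranks.

Let $(Y_i)$ be an orthonormal basis of $E$. For $v\in C_c^\infty(\Omega)$ we have $|F_{M,v}|\le\|v\|_1$, and integration by parts gives
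$$(M+1)\frac hN\,\mathrm{Tr}(Y_iU)\,F_{M,v}(U)=-F_{M+1,\partial_iv}(U).$$
Since $\sum_i|\mathrm{Tr}\,Y_iU|^2=d\,\Delta(U)$, iterating shows that $|f|\le C_s(1+h^2\Delta)^{-s}$ for every $s$. For fixed $X$,
$$(\mathrm{Tr}\,\rho_\zeta e^{iX/h})^N=\exp\big(iN\rho_0\cdot X/h+i\zeta\cdot X+O(N/h^2)\big),$$
so $|f(e^{iX/h})|\to|\int u(\zeta)e^{i\zeta\cdot X}d\zeta|$. Dominated convergence, (2.3) and Plancherel's theorem give
$$h^q\int|f|^2\,dU\to\sqrt d\,\kappa,\qquad h^{q+2}\int\Delta|f|^2\,dU\to\sqrt d\,\kappa\,\frac{\|\nabla u\|_2^2}d. \tag{5.2}$$

Now consider the operators
$$S_\lambda=D_\lambda\int_{N\Omega_N}|\xi\rangle\langle\xi|\,d\sigma_\lambda(\xi),\qquad 0\le S_\lambda\le\mathbf 1 .$$
Let $P_\lambda$ be the spectral projection of $S_\lambda$ on $[1/(1+\epsilon),1]$. Its rank is at most $(1+\epsilon)\mathrm{Tr}\,S_\lambda$ and at most $D_\lambda$, hence at most $m_\lambda$ by (5.1). Moreover $\mathbf 1-P_\lambda\le(1+1/\epsilon)(\mathbf 1-S_\lambda)$.

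We let these operators act on $(\mathbb C^d)^{\otimes N}$, as the identity on its multiplicity spaces, and write $P=\bigoplus P_\lambda\otimes\mathbf 1$. Then
$$\tilde f(U)=\int u(\zeta)\,\mathrm{Tr}\big(P\rho_\zeta^{\otimes N}U^{\otimes N}\big)\,d\zeta$$
has the form (2.1).

To compare $\tilde f$ with $f$, we use a crude version of Keyl's large deviation bound [22]. For $B>0$ we have $|\xi\rangle\langle\xi|\le\langle\xi|B^{-1}|\xi\rangle B$. Take $B=e^{J_Y-\xi\cdot Y}$ with $Y\in E$. Then (2.5) and Hoeffding's lemma give, for any density matrix $\rho$,
$$\mathrm{Tr}\big[\rho^{\otimes N}(|\xi\rangle\langle\xi|\otimes\mathbf 1)\big]\le e^{CN|Y|^2-\xi\cdot Y}(\mathrm{Tr}\,\rho e^Y)^N\le e^{C'N|Y|^2-(\xi-N\rho)\cdot Y}.$$
With the best $Y$, the bound is $e^{-c|\xi-N\rho|^2/N}$.

If $\zeta\in\operatorname{supp}u$ and $\xi\notin N\Omega_N$, then $|\xi-N\rho_\zeta|\ge ch$. Using (2.4), we get
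$$\big\|(\mathbf 1-P)\rho_\zeta^{\otimes N}\big\|_1^2\le\mathrm{Tr}\big[(\mathbf 1-P)\rho_\zeta^{\otimes N}\big]\le C\sum_\lambda D_\lambda\,e^{-cN^{2\beta}}.$$
So $\sup|f-\tilde f|$ decreases faster than any power of $N$, and (5.2) holds for $\tilde f$ too. It remains to apply Lemma II.1 and minimize over $u$. ∎

## VI. Evaluation of the rates and constants, and final result

### Fewer than $d$ species

Write an amplitude as $f=\sum f_\lambda$. Let $\Pi$ project $V_\lambda\otimes\mathbb C^d$ onto $V_{\lambda'}$, where $\lambda'=\lambda+e_i$. By Schur's lemma, the $\lambda'$ component of $f_\lambda\,\mathrm{Tr}\,U$ has squared norm at most
$$\mathrm{Tr}[\Pi(A_\lambda^*A_\lambda\otimes\mathbf 1)]/D_{\lambda'}=\mathrm{Tr}[A_\lambda^*A_\lambda]/D_\lambda=\|f_\lambda\|_2^2 .$$
As in [8, 9], it follows that
$$\|f\,\mathrm{Tr}\,U\|_2^2\le\sum_{\lambda'}\Big(\sum_i\|f_{\lambda'-e_i}\|_2\Big)^2 .$$
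Only partitions with at most $k$ rows occur in $f$. By Cauchy–Schwarz, the $\lambda'$ with at most $k$ rows contribute at most $k^2\|f\|_2^2$. Those with $k+1$ rows have only the term $i=k+1$, and contribute at most $\|f\|_2^2$. Hence
$$R_k(N)\ge1-(k^2+1)/d^2. \tag{6.1}$$

To attain this bound, let $z_j(U)$ be the leading principal minor of order $j$, with $z_0=1$, and let $t_j=z_j/z_{j-1}$. The monomials in $z_1,\dots,z_k$ of degree $N$ in $U$ are the functions $\langle v_\lambda|U^\lambda|v_\lambda\rangle$, one for each $\lambda$ with at most $k$ rows. Any nonzero combination of them is thus an amplitude. Take
$$f=(t_1+\dots+t_k)^s\,z_1^{p_1}\cdots z_k^{p_k},\qquad s+\sum_jjp_j=N,$$
where the integer $s$ is fixed and the $p_j$ go to infinity with bounded differences.

By homogeneity we may integrate over $U(d)$. The normalized measure $\prod_j|z_j|^{2(p_j-s)}dU$ is invariant under $U(1)^k\times U(d-k)$. It concentrates on this subgroup, which is where all $|z_j|$ reach their maximum $1$. So it converges to the Haar measure of the subgroup. There the $t_j$ are independent uniform phases, and $\mathrm{Tr}\,U=\sum t_j+\mathrm{Tr}\,U'$ with $U'$ Haar distributed. Therefore
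$$\frac{\|f\,\mathrm{Tr}\,U\|_2^2}{\|f\|_2^2}\to1+\frac{\mathbb E|\sum t_j|^{2s+2}}{\mathbb E|\sum t_j|^{2s}} .$$
This tends to $1+k^2$ as $s\to\infty$, so (6.1) is asymptotically sharp.

### Exactly $d$ species

The multiplicities are now much smaller than the typical dimension $N^r$. In this regime only the largest isotypic component matters.

**Theorem VI.1.** *Suppose that $m_\lambda=M_N(\mu(\lambda/N)+o(1))$ uniformly in $\lambda$, where $\mu$ is continuous on $\Sigma$ and positive in its interior. Suppose that $N^\beta\le M_N=o(N^r)$ for some $\beta>0$. Then*
$$R(m)\sim\gamma_d\,\Big(\max_\lambda D_\lambda m_\lambda\Big)^{-1/r},\qquad \gamma_d=\frac{\pi\,j_{r-1}^2}{d\,(r!\,\kappa)^{1/r}},$$
*where $j_{r-1}$ is the first positive zero of the Bessel function of order $r-1$.*

*Proof.* The unit ball of $\mathbb R^{2r}$ has volume $\omega=\pi^r/r!$ and first Dirichlet eigenvalue $j_{r-1}^2$. Define $A$ and $h$ by
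$$A=\omega h^{2r}=\kappa\max_\lambda D_\lambda m_\lambda\sim\kappa N^rM_N\max_\Sigma(\mu D).$$
Then $cN^{1/2+\beta/(2r)}\le h=o(N)$, and we must prove that $d\,h^2R(m)\to j_{r-1}^2$.

*Upper bound.* Fix $s<1$ and an interior point $x_0$ of $\Sigma$ with $(\mu D)(x_0)>s^{2r}\max(\mu D)$. In Lemma V.1, take $\rho_0=x_0$. Take for $\Omega$ the product of the ball of radius $s$ in the off-diagonal matrices and the ball of radius $L$ in the diagonal ones.

Near $x_0$ the ordered spectrum is a smooth function, whose differential at $x_0$ is the projection on the diagonal. Inside $\Omega_N$, each orbit is therefore a graph of slope $O(h/N)$ over the off-diagonal matrices. Its area there is at most $(1+o(1))\,\omega(sh/N)^{2r}$. The orbits that meet $\Omega_N$ have $\lambda/N=x_0+o(1)$, so that by (2.2),
$$\frac{D_\lambda\,\sigma_{\lambda/N}(\Omega_N)}{m_\lambda}\le(1+o(1))\,\frac{s^{2r}\max(\mu D)}{(\mu D)(x_0)} .$$
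Thus (5.1) holds for some $\epsilon>0$, and $\limsup d\,h^2R(m)\le j_{r-1}^2/s^2+C/L^2$. Let $s\to1$ and $L\to\infty$.

*Lower bound.* We now know that $NR(m)\to0$. Take $u,\theta$ from Lemma III.1, so that $\|\nabla u\|_2=O(1/h)$. Fix a small $\epsilon>0$. Let $G$ be the union of the orbits $O_x$ with $|x|\le2N$ and $D(x/N)\ge\epsilon$.

We first show that $u$ lives mostly on $G$. On the other orbits, (3.2) gives $\int_{O_x}\theta\,da\le C\epsilon h^{2r}$. The ordered spectrum is a Lipschitz function of the matrix, so a cube $B$ of side $h$ meets $O_x$ only for $x$ in a set of volume at most $Ch^{d-1}$. Hence $\int_{B\setminus G}\theta\le C\epsilon h^q$. Since $q\ge3$, the inequalities of Hölder and Sobolev give
$$\int_{B\setminus G}\theta u^2\le C\epsilon^{2/q}\int_B\big(u^2+h^2|\nabla u|^2\big).$$
Summing over a tiling by cubes and using (3.1), we obtain
$$\int_Gu^2\ge1-C\epsilon^{2/q}-o(1). \tag{6.2}$$

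On $G$ we use the Faber–Krahn inequality of Bérard and Meyer [23]. It states that on a closed Riemannian manifold, any open set of small enough volume has a first Dirichlet eigenvalue at least $1-\epsilon$ times that of the Euclidean ball of equal volume. The rescaled orbits $O_{x/N}$ form a compact family of metrics on one manifold of dimension $2r$. Each is arbitrarily close, in the bi-Lipschitz sense, to one of finitely many of them, so the volume threshold can be chosen uniformly.

Let $H=\{\theta\ge1-\epsilon\}$ and $y(x)^2=\int_{O_x\setminus H}u^2\,da$. Then
$$\int y^2\,dx\le\epsilon^{-1}\int(1-\theta)u^2=o(1).$$
On each $O_x\subset G$, put $w=(u-y(x)/\sqrt{\epsilon A})_+$. By (3.2), the area of $H\cap O_x$ is at most $A/(1-\epsilon)$. By Chebyshev's inequality, the open set $\{w>0\}$ then has area at most $A/(1-\epsilon)+\epsilon A$, which is $o(N^{2r})$. For large $N$ it follows that
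$$\int_{O_x}|\nabla u|^2\,da\ge(1-C\epsilon)\,\frac{j_{r-1}^2}{h^2}\int_{O_x}w^2\,da .$$
Splitting the orbit along $H$ also gives $\int_{O_x}(u-w)^2da\le(1+2/\epsilon)\,y(x)^2$. So $\|u-w\|_{L^2(G)}\to0$. We integrate over $x$, use (6.2) and (3.1), and let $\epsilon\to0$. ∎

For $k=d\ge3$, we have $\ell=r-d+1\ge1$, and Lemma IV.1 supplies the hypotheses with $M_N=N^\ell$. The largest isotypic component has dimension of order $N^{r+\ell}=N^{(d-1)^2}$. The rate is therefore $N^{-(d-1)^2/r}=N^{-2+2/d}$.

*Remark.* Theorem VI.1 also tells us how much self-entanglement the fast rate requires. Allow any particles and any ancilla, but bound by $M$ the Schmidt rank of the input between each $V_\lambda$ and its multiplicity space. This is the case $\mu=1$. For $N^\beta\le M=o(N^r)$, the optimal risk is equivalent to
$$\frac{\gamma_d\,(\max_\Sigma D)^{-1/r}}{N\,M^{1/r}} .$$
In particular, ranks of order $N^r$, as used in [9], are necessary for the rate $1/N^2$.

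### More than $d$ species

Call a nonzero $u\in H^1(E)$ *admissible* if
$$\sigma_x\{u\ne0\}\le\alpha(x)\quad\text{for almost every }x\in\mathcal C, \tag{6.3}$$
with $\alpha$ as in Section IV. Define
$$C_d=\frac{\Lambda(\operatorname{int}\mathcal S)}d,\qquad C_d'=\frac1d\,\inf_{u\text{ admissible}}\frac{\|\nabla u\|_2^2}{\|u\|_2^2}. \tag{6.4}$$

*Lower bounds.* Let $k=d+1$, and pass to a subsequence along which $N^2R_k(N)$ converges to its lower limit, which we may assume finite. Rescale the functions of Lemma III.1 to $N^{q/2}u(N\zeta)$ and $\theta(N\zeta)$. The former are bounded in $H^1$, and the latter are supported in a fixed ball.

Along a further subsequence, the former converge to some $u_*$, weakly in $H^1$ and strongly in $L^2_{\rm loc}$. The latter converge weak-$*$ to some $\theta_*$ with values in $[0,1]$. From (3.1) we get $\int\theta_*u_*^2=1$ and $\|u_*\|_2\le1$. So $\|u_*\|_2=1$, and $\theta_*=1$ almost everywhere on $\{u_*\ne0\}$.

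Testing against invariant functions, (3.2) and Lemma IV.1 give $\int\theta_*\,d\sigma_x\le\alpha(x)$ for almost every $x$. Thus $u_*$ is admissible, and
$$\liminf N^2R_{d+1}(N)\ge\|\nabla u_*\|_2^2/d\ge C_d'. \tag{6.5}$$
For arbitrary multiplicities, the same argument shows that $u_*$ vanishes outside the convex body $\mathcal S$. Hence $u_*\in H_0^1(\operatorname{int}\mathcal S)$, and $\liminf N^2R(m)\ge C_d$.

*Upper bound for $k\ge d+2$.* Let $\mathcal S'$ be the set of invertible density matrices with simple spectrum. Matrices with a repeated eigenvalue have codimension three, and hence zero capacity. So $H_0^1(\mathcal S')=H_0^1(\operatorname{int}\mathcal S)$.

Apply Lemma V.1 with $h=N$, with $\rho_0$ maximally mixed, and with $\Omega$ relatively compact in $\mathcal S'$. If $O_{\lambda/N}$ meets $\Omega$, then $m_\lambda\ge cN^\ell\ge D_\lambda$ for large $N$, since $\ell>r$. Otherwise (5.1) is trivial. Letting $\Omega$ increase to $\mathcal S'$ gives $\limsup N^2R_k(N)\le C_d$. The same holds for $R_\infty(N)$.

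*Upper bound for $k=d+1$.* We must turn an admissible $u$ into an open set that satisfies (5.1) on every orbit.

Take $\varphi_i\in C_c^\infty(\mathcal S')$ converging to $u$ in $H^1$. The functions $\min(|u|,|\varphi_i|)$ satisfy (6.3) and converge to $|u|$. We may therefore assume that $u$ is nonnegative, bounded, and supported in the interior of a compact invariant set $K\subset\mathcal S'$.

Fix $0<s<1$ and a small $t>0$. If $x\in K\cap\Sigma$ and $(sx)_d\le1/(d+1)$, then $x_d<1/(d+1)$. By Lemma IV.2 and compactness, there is $\epsilon>0$ such that
$$\alpha(sx)\ge\alpha(x)+3\epsilon\quad\text{for all such }x. \tag{6.6}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $w_i$ be mollifications of $u$ supported in the interior of $K$, and define
$$g_i(x)=\int\chi(w_i/t)\,d\sigma_x-\alpha(x),\qquad v_i=\big(1-\chi(g_i/\epsilon)\big)(w_i-2t)_+ ,$$
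where $g_i$ is seen as an invariant function on $K$.

Composition with $\chi$ and averaging over conjugations are continuous in $H^1$. So $g_i$ converges in $H^1(\operatorname{int}K)$ to $\int\chi(u/t)\,d\sigma_x-\alpha(x)$, which is nonpositive by (6.3). Hence $\chi(g_i/\epsilon)\to0$ in $H^1$. Both factors of $v_i$ are uniformly bounded, so $v_i\to(u-2t)_+$ in $H^1$.

The function $v_i$ is Lipschitz, with compact support in the open set $\Omega_i=\{w_i>t,\ g_i<2\epsilon\}$. By construction, $\sigma_x(\Omega_i)\le\alpha(x)+2\epsilon$ for every $x$.

We apply Lemma V.1 as before, now with $\Omega=s\Omega_i$. Suppose that $O_{\lambda/N}$ meets $\Omega$. If $\lambda_d\ge n$, then $m_\lambda=D_\lambda$. Otherwise (6.6) gives $\sigma_{\lambda/N}(\Omega)\le\alpha(\lambda/N)-\epsilon$, while $m_\lambda/D_\lambda=\alpha(\lambda/N)+O(1/N)$. In both cases (5.1) holds with $\epsilon/2$ in place of $\epsilon$. Therefore
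$$\limsup N^2R_{d+1}(N)\le\frac{\|\nabla v_i\|_2^2}{d\,s^2\,\|v_i\|_2^2}.$$
Letting $i\to\infty$, then $t\to0$ and $s\to1$, and minimizing over $u$, we obtain the bound $C_d'$.

*Comparison of the constants.* By (6.5), the infimum defining $C_d'$ is attained at $u_*$. The ground state of $\mathcal S$ is unique up to a factor and does not vanish in the interior. It is not admissible, since $\alpha<1$ on an open part of $\Sigma$. So $C_d'>C_d$. On the other hand, the states with smallest eigenvalue at least $1/(d+1)$ form the body $\mathcal S/(d+1)$, whose ground state is admissible. So $C_d'\le(d+1)^2C_d$.

Collecting the cases gives our main result.

**Theorem VI.2.** *Fix $d\ge2$ and $k\ge1$, and let $N=kn\to\infty$. The optimal risk with $k$ species of bosons, in both the Bayes and the minimax sense, behaves as follows.*

1. *If $k<d$, then $R_k(N)\to1-(k^2+1)/d^2$.*
2. *If $k=d\ge3$, then $R_k(N)\sim B_d\,N^{-2+2/d}$, with $B_d=\gamma_d\,(\max_\Sigma\mu_dD)^{-1/r}$.*
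3. *If $k=d+1$, then $R_k(N)\sim C_d'\,N^{-2}$, with $C_d<C_d'\le(d+1)^2C_d$.*
4. *If $k\ge d+2$, then $R_k(N)\sim R_\infty(N)\sim C_d\,N^{-2}$.*

The one remaining case, $k=d=2$, has bounded multiplicities and falls outside our method. It is the case solved in [3], where $R_2(N)\sim1/N$ agrees with the exponent in item 2.

Multiplying invariant functions by $D$ identifies $C_d$ with the first Dirichlet eigenvalue of the simplex $\Sigma$, divided by $d$. This is the constant of [13–15]. The point of item 4 is that $d+2$ species already attain it.

We finish with the lowest dimensions. For $d=2$, let $t$ be the length of the Bloch vector and $\vartheta$ its polar angle. With three species, $m_\lambda=1+\min(\lambda_1-\lambda_2,\lambda_2)$, so that $\alpha=\min(1,(1-t)/(2t))$. Rearranging $|u|$ on each sphere into a decreasing function of $\vartheta$ preserves $\|u\|_2$ and does not increase $\|\nabla u\|_2$ [24]. The best domain is therefore the union of the polar caps of relative area $\alpha$, namely
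$$t\,(2-\cos\vartheta)<1 .$$
This is an ellipsoid with semi-axes $2/3$, $1/\sqrt3$, $1/\sqrt3$, and one focus at the center of the Bloch ball. In Bloch coordinates, $C_2'$ is its first Dirichlet eigenvalue, and $C_2=\pi^2$ is that of the whole ball. The Faber–Krahn inequality and the affine image of the ground state of the ball give
$$26.9<(9/2)^{2/3}\,\pi^2\le C_2'\le\tfrac{11}4\,\pi^2<27.2 .$$

For $d=k=3$, we have $m_\lambda=1+\min(\lambda_1-\lambda_2,\lambda_2-\lambda_3)$. With $p_i=x_i-x_{i+1}$, we maximize $\mu_3D=\frac12\min(p_1,p_2)\,p_1p_2(p_1+p_2)$ under $p_1+2p_2\le1$. The maximum is at $p_2=(9-\sqrt{17})/16$ and $p_1=1-2p_2$, and gives $B_3\approx8.25$.

With the value of $C_3$ from [15], the leading terms of the risk are:

| Species | $d=2$ | $d=3$ |
|---|---|---|
| $1$ | $1/2$ | $7/9$ |
| $2$ | $1/N$ | $4/9$ |
| $3$ | $\approx27/N^2$ | $\approx8.25/N^{4/3}$ |
| $4$ | $\pi^2/N^2$ | $C_3'/N^2$ |
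| $5$ or more | $\pi^2/N^2$ | $56\pi^2/(9N^2)$ |

## VII. Conclusion

We have determined the optimal rate and constant for estimating $U\in SU(d)$ with any fixed number of species of bosons. Self-entanglement does not require $N$ distinguishable particles. The rate $1/N^2$ needs exactly $d+1$ species, and the best constant needs exactly $d+2$.

With $d\ge3$ species in dimension $d$, the rate lies strictly between $1/N$ and $1/N^2$, although there is no noise. The constant for $d+1$ species is the value of a shape optimization problem on the set of density matrices. We have found the optimal shape only for qubits.
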